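\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\title{On the Delay of $\ell$-Minimal Gradient Descent\\ Behind the Kantorovich Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a quadratic with condition number $\kappa$, Steepest Descent reduces the error in the function value by the factor $\rho^2=(\kappa-1)^2/(\kappa+1)^2$ at every iteration. The other $\ell$-Minimal Gradient Descent methods need not do so, and this paper asks how many iterations they can fall behind. The known bound has a prefactor $\kappa^{2\ell}$, which allows a delay of about $\frac{\ell}{2}\kappa\ln\kappa$ iterations. It is shown that the prefactor can be replaced by $\kappa^{2\ell/(\kappa+1)}$, so the delay is at most $\frac{\ell}{2}\ln\kappa$, even under arbitrary switching between members of the family. As a consequence, the factor $\sqrt\kappa$ in the classical Euclidean error bound for Steepest Descent can be replaced by $1.15$. For every fixed $\ell>0$ and relaxation parameter $\omega\in(0,2)$, the worst case delay is determined to leading order as $\kappa\to\infty$. It is $\frac{\ell}{2}\ln\kappa$ when $\omega\ge 0.7215\ldots$, and is larger by an explicit factor below this threshold. The Kantorovich rate is also shown to fail over two steps, and over any fixed number of steps, which answers a question of MacDonald, Murray and Tappenden.
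\end{abstract}

\paragraph{Keywords.} Steepest descent; minimal gradient method; Kantorovich bound; relaxation; iteration complexity; Lyapunov function.

\section{Introduction}

This paper concerns the worst case behaviour of gradient methods
\begin{equation}\label{iter}
x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=Ax_k-b,
\end{equation}
applied to the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}f(x),\qquad f(x)=\tfrac12x^TAx-b^Tx,
\end{equation}
where $A$ is symmetric positive definite with condition number $\kappa$. The minimizer is $x^*$ and the optimal value is $f^*$.

The Steepest Descent (SD) method of Cauchy \cite{Cauchy} chooses $\alpha_k$ by an exact line search. Kantorovich \cite{Kantorovich} proved that its iterates satisfy
\begin{equation}\label{kant}
f(x_k)-f^*\le\rho^{2k}(f(x_0)-f^*),\qquad \rho:=\frac{\kappa-1}{\kappa+1},
\end{equation}
and this bound is attained. The limiting behaviour of SD was described by Akaike \cite{Akaike}, and that of its gradient norms by Nocedal et al.\ \cite{NSZ}. By equivalence of norms, \eqref{kant} gives $\|x_k-x^*\|_2\le\sqrt\kappa\,\rho^k\|x_0-x^*\|_2$. The sharp factor for a single step in the Euclidean norm was studied by Yuan \cite{Yuan}.

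The Minimal Gradient (MG) method \cite{KK} minimizes the 2-norm of the gradient along the search line. Using the norm induced by $A^{2\ell-1}$ gives the $\ell$-Minimal Gradient Descent ($\ell$-MGD) methods, with SD at $\ell=0$ and MG at $\ell=\frac12$. Pronzato et al.\ \cite{PWZ} extended Akaike's asymptotic theory to a class containing all of them. Some methods combine members of the family: Dai and Yuan \cite{DaiYuan} alternate the SD and MG steps, and Dai and Yang \cite{DaiYang} take their geometric mean. Others multiply the step by a relaxation parameter $\omega\in(0,2)$; see Raydan and Svaiter \cite{RS}.

The closest work to this one is that of MacDonald, Murray and Tappenden \cite{MMT}, who gave a non-asymptotic analysis of the Relaxed $\ell$-MGD methods. They proved \cite[Theorem~10]{MMT} that
\begin{equation}\label{old}
\frac{f(x_k)-f^*}{f(x_0)-f^*}\le\min\left\{\Big(1-\frac{\omega(2-\omega)}{\kappa}\Big)^k,\ \kappa^{2\ell}\big(1-\omega(2-\omega)(1-\rho^2)\big)^k\right\},
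\end{equation}
and their companion bounds for the gradient underlie the recent convergence analysis in \cite{CKRS}. For $\omega=1$, the first bound in \eqref{old} asks for about four times as many iterations as \eqref{kant}, and the second asks for about $\frac\ell2\kappa\ln\kappa$ additional iterations. In their experiments, however, the value of $\ell$ made little difference. They also showed that \eqref{kant} can fail at $k=1$ when $\ell>0$, and asked whether the rate is recovered over two steps.

The goal here is to find how many iterations a member of the family can actually lose against \eqref{kant}, over a run of any length and in any dimension. This is not visible in the asymptotic rate, which ignores any bounded loss.

\subsection{Notation and Preliminaries}

\begin{assumption}\label{ass}
The matrix $A$ is symmetric, with eigenvalues $0<\lambda_n\le\dots\le\lambda_1$ and $\kappa=\lambda_1/\lambda_n>1$.
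\end{assumption}

Assumption~\ref{ass} is in force throughout. If some $g_k=0$, the iterates are constant from then on. Scaling $f$ does not change the iterates of the methods considered, so in all proofs
\[
\lambda_1=1,\qquad\lambda_n=\eps:=1/\kappa .
\]
For the current gradient $g$ and a function $\phi$ of $\lambda\in[\eps,1]$, write $\av{\phi}:=g^T\phi(A)g$. This is linear in $\phi$, and nonnegative when $\phi\ge0$. In particular,
\[
F:=\av{1/\lambda}=2(f(x)-f^*).
\]
A prime always denotes the value of a quantity after one step of size $\alpha$. Thus $\av{\phi}'=\av{z^2\phi}$, where
\[
z:=1-\alpha\lambda\in[-q,p],\qquad p:=1-\alpha\eps,\qquad q:=\alpha-1 .
\]
At $\alpha_*:=2/(1+\eps)$ one has $p=q=\rho$. With the weights $u:=\kappa/(\kappa+1)$ and $v:=1/(\kappa+1)$, every $\alpha$ satisfies
\begin{equation}\label{amgm}
up+vq=\rho,\qquad\text{and hence}\qquad p^uq^v\le\rho\quad\text{if }p,q\ge0,
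\end{equation}
by the weighted arithmetic--geometric mean (AM--GM) inequality. Finally, Chebyshev's sum inequality states that
\begin{equation}\label{cheb}
\av{\lambda\chi}\av{1}\le\av{\chi}\av{\lambda}\qquad\text{for nonincreasing }\chi,
\end{equation}
with the reverse inequality for nondecreasing $\chi$.

\subsection{Outline}

Section~\ref{sec:def} defines the methods and their delay, and lists the contributions. Section~\ref{sec:conv} treats the unrelaxed methods, with explicit bounds for every $\kappa$. Section~\ref{sec:relax} determines the delay for every relaxation parameter. Two technical lemmas are proved in Appendix~\ref{app}.

\section{The family of methods and its delay}\label{sec:def}

For real $\ell\ge0$ and $g\ne0$, let
\[
\alpha^{(\ell)}(g):=\frac{g^TA^{2\ell}g}{g^TA^{2\ell+1}g}=\frac{y^Ty}{y^TAy},\qquad y:=A^\ell g .
\]
This number lies in $[1/\lambda_1,1/\lambda_n]$. It is nonincreasing in $\ell$, by the reverse form of \eqref{cheb} applied to the vector $y$ and a power of $\lambda$.

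\begin{definition}\label{def:methods}
The \emph{Relaxed $\ell$-MGD method} \cite{MMT} with parameter $\omega\in(0,2)$ is \eqref{iter} with $\alpha_k=\omega\alpha^{(\ell)}(g_k)$. An iteration \eqref{iter} is called \emph{$\ell$-admissible} if
\[
\alpha^{(\ell)}(g_k)\le\alpha_k\le\alpha^{(0)}(g_k)\qquad\text{for all }k .
\]
\end{definition}

The unrelaxed $\ell$-MGD method is $\ell$-admissible, and so is any rule that switches between members with indices in $[0,\ell]$. The methods of \cite{DaiYuan} and \cite{DaiYang} are $\frac12$-admissible.

\begin{definition}[Delay]
The \emph{delay} $D(\kappa,\ell,\omega)$ is the least $D\in[0,\infty]$ such that the Relaxed $\ell$-MGD method satisfies
\[
f(x_k)-f^*\le\rho^{2(k-D)}(f(x_0)-f^*)
\]
for all $k\ge0$, all $x_0$, and all problems \eqref{prob} of any dimension with condition number $\kappa$.
\end{definition}

The bounds \eqref{old} give $D(\kappa,\ell,1)=O(\ell\kappa\ln\kappa)$, and no finite bound when $\omega\neq1$.

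The source of the delay is easy to describe. For large $\kappa$, the function value is typically dominated by the component of $g$ belonging to $\lambda_n$. In $y$ this component is damped by $\kappa^{-\ell}$, so the step size does not respond to it until the other components have decayed by a similar factor. Until then the steps can stay shorter than $\alpha_*$. However, short steps are the ones that remove the other components quickly, so this phase cannot be very costly. The proofs quantify the trade-off with a weighted geometric mean of two quadratic forms, one for each end of the spectrum.

\subsection{Contributions}

\begin{enumerate}
\item \emph{A sharp prefactor.} Every $\ell$-admissible iteration satisfies \eqref{kant} up to the factor $\kappa^{2\ell/(\kappa+1)}$ (Theorem~\ref{thm:main}). Within this class the bound is exact to a quarter of an iteration, for all $\kappa$ and $\ell$ (Proposition~\ref{prop:sharp}).
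\item \emph{The Euclidean error of SD.} It holds that $\|x_k-x^*\|_2\le1.15\,\rho^k\|x_0-x^*\|_2$ (Corollary~\ref{cor:euclid}).
\item \emph{The delay under relaxation.} The limit of $D(\kappa,\ell,\omega)/\ln\kappa$ is found for all $\ell$ and $\omega$. It has a threshold at $\omega=0.7215\ldots$ (Theorem~\ref{thm:delay}).
\item \emph{The two step question.} The answer to the question in \cite{MMT} is negative (Section~\ref{sec:counter}), and it remains so for any fixed number of steps (Corollary~\ref{cor:msteps}).
\end{enumerate}

\section{Convergence Properties}\label{sec:conv}

\subsection{A counterexample}\label{sec:counter}

A single matrix shows that the two step bound $F_2\le\rho^4F_0$ fails for every $\ell\ge\frac12$. Let $\omega=1$ and $A=\diag(1001,701,1)$, and choose $x_0$ so that $y_0=A^\ell g_0=(\sqrt{84},\sqrt{160},1)^T$. Then
\[
\frac1{\alpha_0}=\frac{84\cdot1001+160\cdot701+1}{245}=801 .
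\]
The squared entries of $y_1$ are proportional to $(336,160,64)$, so $1/\alpha_1=448560/560=801$ as well. Since $F=y^TA^{-2\ell-1}y$ and $\ell\ge\frac12$,
\[
F_0\le1+\frac{84}{1001^2}+\frac{160}{701^2}<1.0005,\qquad F_2\ge\Big(\frac{800}{801}\Big)^4>0.995 .
\]
Therefore $F_2/F_0>0.994$, whereas $\rho^4=(500/501)^4<0.993$.\footnote{The weaker bound $F_2\le\rho^2F_0$ does hold. Each step lies between $1/\lambda_1$ and the exact line search step, so $F'\le(1-\eps)^2F\le\rho F$.}

\subsection{Convergence of the function values}

The first main result shows that losses of this kind cannot accumulate far.

\begin{theorem}\label{thm:main}
Let $\ell\ge0$. Every $\ell$-admissible iteration satisfies, for all $k\ge0$,
\begin{equation}\label{main}
f(x_k)-f^*\le\kappa^{2\ell/(\kappa+1)}\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2k}(f(x_0)-f^*).
\end{equation}
\end{theorem}

For $\ell=0$ this is \eqref{kant}. For each fixed $\ell$ the prefactor tends to $1$ as $\kappa\to\infty$.\footnote{A factor of a similar form occurs in \cite{THG}, in the conjectured gain from tuning a constant step size to the number of iterations.} Call a step \emph{slow} if $F'>\rho^2F$. The next lemma, which is used again in Section~\ref{sec:relax}, shows that a Lyapunov function only has to control $F$ at slow steps.

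\begin{lemma}\label{lem:last}
Let $V$ be a nonnegative function of $g$ and let $S\ge1$. Suppose that along an iteration \eqref{iter}:
\begin{enumerate}
\item[(i)] $V\le F$;
\item[(ii)] $V'\le\rho^2V$ at every step;
\item[(iii)] $F'\le S\rho^2V$ at every slow step.
\end{enumerate}
Then $F_k\le S\rho^{2k}F_0$ for all $k$.
\end{lemma}

\begin{proof}
If none of the steps $0,\dots,k-1$ is slow, then $F_k\le\rho^{2k}F_0$. Otherwise let $j$ be the last slow one. Then
$F_k\le\rho^{2(k-j-1)}F_{j+1}\le S\rho^{2(k-j)}V_j\le S\rho^{2k}V_0\le S\rho^{2k}F_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Admissibility of a step is equivalent to
\begin{equation}\label{adm}
\av{z\lambda^{2\ell}}\le0\le\av{z}.
\end{equation}
It implies $1\le\alpha\le\kappa$, so $p,q\ge0$. If $\alpha=1$ or $\alpha=\kappa$, then admissibility forces $g$ to be an eigenvector with eigenvalue $1/\alpha$. In that case $g'=0$, and (ii) and (iii) will hold trivially. Assume therefore that $p,q>0$.

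Let $\theta:=(\lambda-\eps)/(1-\eps)\in[0,1]$, so that
\begin{equation}\label{theta}
z=(1-\theta)p-\theta q,\qquad \theta=\frac{p-z}{p+q},\qquad1-\theta=\frac{z+q}{p+q}.
\end{equation}
Define
\[
L:=\av{(1-\theta)/\lambda},\qquad M:=\av{\theta\lambda^{2\ell}},\qquad V:=\Big(\frac Lu\Big)^u\Big(\frac Mv\Big)^v .
\]
The conditions of Lemma~\ref{lem:last} are now verified with $S=\kappa^{2\ell v}$.

\medskip\noindent\emph{Condition (i).} By AM--GM and $\lambda^{2\ell}\le1/\lambda$, one has $V\le L+M\le F$.

\medskip\noindent\emph{Condition (ii) when $q\le p$.} Here $|z|\le p$, so $L'\le p^2L$. Put $t=(p+q)/2$ and $R=qt^2/p$. Expanding gives the identity
\[
(p-z)(z^2-R)+(z+q)(z-t)^2=cz,\qquad c=\frac{2t(t^2-pq)}{p}\ge0 .
\]
The second term on the left is nonnegative on $[-q,p]$. By \eqref{theta} and \eqref{adm},
\[
(p+q)(M'-RM)=\av{(p-z)(z^2-R)\lambda^{2\ell}}\le c\av{z\lambda^{2\ell}}\le0 .
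\]
Hence $V'\le p^{2u}R^vV$. The exponents $2u-v$, $v$ and $2v$ are positive and sum to $2$, so AM--GM gives
\[
p^{2u}R^v=p^{2u-v}q^vt^{2v}\le\Big(\frac{(2u-v)p+vq+2vt}{2}\Big)^2=(up+vq)^2=\rho^2 .
\]

\medskip\noindent\emph{Condition (ii) when $q>p$.} Here $|z|\le q$, so $M'\le q^2M$. Since $\kappa>1$, there is a unique $t>0$ such that
\begin{equation}\label{tR}
(1+t)^2+\kappa R=\kappa,\qquad\text{where }R:=pt^2/q .
\end{equation}
The polynomial
\[
P(z)=(z+q)(z^2-R)+(p-z)(z+t)^2
\]
has degree at most two. It satisfies $P(0)=0$, and $P(1)=\alpha(1-R)-\alpha\eps(1+t)^2=0$ by \eqref{tR}. Thus $P(z)=cz(z-1)$, and $c\ge0$ because $P(-q)\ge0$. Since $z-1=-\alpha\lambda$ and $z\le p$,
\[
(p+q)(L'-RL)=\av{(z+q)(z^2-R)/\lambda}\le\av{P(z)/\lambda}=-c\alpha\av{z}\le0 .
\]
Hence $V'\le R^uq^{2v}V$. To bound $R$, write \eqref{tR} as $2t+t^2+\kappa R=\rho(\kappa+1)$, that is,
\[
2v\,\frac t\rho+v\rho\,\frac{t^2}{\rho^2}+u\rho\,\frac R{\rho^2}=1 .
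\]
The weights $2v$, $v\rho$ and $u\rho$ sum to $2v+\rho=1$. By AM--GM and $1+\rho=2u$,
\[
(t^2/\rho^2)^{2uv}(R/\rho^2)^{u\rho}\le1 .
\]
Raising this to the power $1/u$ and substituting $t^2=Rq/p$ gives $R\le\rho^2(p/q)^{2v}$. Therefore, by \eqref{amgm},
\[
R^uq^{2v}\le\rho^{2u}(p^uq^v)^{2v}\le\rho^2 .
\]

\medskip\noindent\emph{Condition (iii).} The function $f(x-\alpha g)$ decreases on $0\le\alpha\le\alpha^{(0)}(g)$, and the step $\alpha_*$ is not slow because it has $|z|\le\rho$. So an admissible slow step has $\alpha<\alpha_*$, that is, $q<\rho<p$. By convexity $z^2\le(1-\theta)p^2+\theta q^2$, and therefore
\[
F'\le p^2L+q^2(F-L)\le(p^2-q^2)L+q^2F'/\rho^2 .
\]
Rearranging, and using $\rho-q=u(p-q)$ and \eqref{amgm},
\begin{equation}\label{slow}
F'\le\rho^2\,\frac{p+q}{\rho+q}\,\frac Lu\le\rho^2\,\frac p\rho\,\frac Lu\le\rho^2\Big(\frac pq\Big)^v\frac Lu .
\end{equation}
On the other hand, \eqref{adm} and \eqref{theta} give $qM\ge p\av{(1-\theta)\lambda^{2\ell}}\ge p\,\eps^{2\ell+1}L$. Since $v=\eps u$, it follows that
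\[
V\ge\eps^{2\ell v}\Big(\frac pq\Big)^v\frac Lu .
\]
Together with \eqref{slow}, this proves (iii).
\end{proof}

The constant in Theorem~\ref{thm:main} can hardly be improved.

\begin{proposition}\label{prop:sharp}
Let $\kappa>1$ and $\ell\ge0$. If $F_k\le S\rho^{2k}F_0$ for all $k$ and all $\ell$-admissible iterations with $A=\diag(1,1/\kappa)$, then $S\ge\frac{\kappa}{\kappa+1}\kappa^{2\ell/(\kappa+1)}$.
\end{proposition}

\begin{proof}
Fix $k\ge1$ and let $g_0=(1,1)^T$. Take $k$ steps of the constant size $\alpha\in(1,\alpha_*]$ for which $q/p=\eps^{\ell/k}$. Then $g_j=((-q)^j,p^j)^T$, and \eqref{adm} reads $\eps^{2\ell}\le(q/p)^{2j+1}\le1$, which holds for $j<k$. Moreover $F_0=\kappa+1$ and $F_k\ge\kappa p^{2k}$. By \eqref{amgm},
\[
S\ge u(p/\rho)^{2k}=u\big(u+v\kappa^{-\ell/k}\big)^{-2k},
\]
and the right side tends to $u\kappa^{2\ell v}$ as $k\to\infty$.
\end{proof}

\subsection{Convergence in the 2-norm}

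A change of variables turns Theorem~\ref{thm:main} into a statement about the distance to the solution.

\begin{corollary}\label{cor:euclid}
Every $\ell$-admissible iteration satisfies
\[
\|x_k-x^*\|_2\le\kappa^{(2\ell+1)/(2\kappa+2)}\rho^k\|x_0-x^*\|_2 .
\]
In particular, SD satisfies $\|x_k-x^*\|_2\le1.15\,\rho^k\|x_0-x^*\|_2$.
\end{corollary}

\begin{proof}
The points $\tilde x_k=x^*+A^{-1/2}(x_k-x^*)$ obey \eqref{iter} with the same step sizes, and their gradients are $\tilde g_k=A^{-1/2}g_k$. They form an $(\ell+\frac12)$-admissible iteration, because
\[
\alpha^{(\ell+1/2)}(\tilde g_k)=\alpha^{(\ell)}(g_k)\le\alpha_k\le\alpha^{(0)}(g_k)=\alpha^{(1/2)}(\tilde g_k)\le\alpha^{(0)}(\tilde g_k).
\]
Since $2(f(\tilde x_k)-f^*)=\|x_k-x^*\|_2^2$, the first claim follows from Theorem~\ref{thm:main}. The second follows from $\max_{\kappa>1}\ln\kappa/(\kappa+1)=0.2784\ldots<2\ln1.15$.
\end{proof}

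\subsection{Iteration complexity results}

Prefactors are converted into iterations by means of
\begin{equation}\label{logrho}
\ln\rho^{-2}=4\big(\eps+\tfrac13\eps^3+\cdots\big)>4/\kappa .
\end{equation}

\begin{corollary}
Let $0<\eta<f(x_0)-f^*$. Every $\ell$-admissible iteration has $f(x_K)-f^*\le\eta$ once
\[
K\ge\frac\kappa4\ln\frac{f(x_0)-f^*}{\eta}+\frac\ell2\ln\kappa .
\]
Moreover, $D(\kappa,\ell,1)\le\frac\ell2\ln\kappa$ for every $\kappa>1$.
\end{corollary}

\begin{proof}
By \eqref{logrho}, $\kappa^{2\ell/(\kappa+1)}\le\rho^{-\ell\ln\kappa}$ and $\rho^2\le e^{-4/\kappa}$. Substitute these into \eqref{main}.
\end{proof}

For example, when $\kappa=1000$ and $\ell=3$, the term depending on $\ell$ in \cite[Theorem~13]{MMT} exceeds $10\,000$ iterations, and here it is less than $11$. By \eqref{logrho}, the factor $\kappa/(\kappa+1)$ separating Theorem~\ref{thm:main} from Proposition~\ref{prop:sharp} is worth less than a quarter of an iteration.

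\section{The Delay under Relaxation}\label{sec:relax}

Proposition~\ref{prop:sharp} uses the freedom to choose the step sizes. This section shows that the $\ell$-MGD method itself attains the same delay to leading order, and determines the effect of relaxation. Define $\gamma(1):=1$ and
\[
\gamma(\omega):=\max\Big\{1,\ \frac{2-\omega}{\ln(1/|1-\omega|)}\Big\}\qquad\text{for }\omega\in(0,2),\ \omega\ne1 .
\]
The second entry is less than $1$ on $(1,2)$. On $(0,1)$ it is decreasing and less than $2/\omega$. So $\gamma(\omega)<2/\omega$ always, and $\gamma(\omega)=1$ exactly when $\omega\ge\omega_*$, where $\omega_*=0.7215\ldots$ solves $1-\omega=e^{\omega-2}$.

\begin{theorem}\label{thm:delay}
For every $\ell\ge0$ and $\omega\in(0,2)$,
\[
\lim_{\kappa\to\infty}\frac{D(\kappa,\ell,\omega)}{\ln\kappa}=\frac\ell2\,\gamma(\omega).
\]
The lower bound is attained by problems of dimension at most three.
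\end{theorem}

In particular, the value $\omega=0.95$ recommended in \cite{MMT} has the same delay as $\omega=1$ to leading order. Some restriction on $\kappa$ is unavoidable when $\omega\neq1$. If $g_0$ is an eigenvector then $F_k=(1-\omega)^{2k}F_0$, so the delay is infinite when $\rho<|1-\omega|$.

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
Let $\omega\in(0,2)$ and $\gamma(\omega)<\gamma<2/\omega$. There are $C\ge1$ and $\kappa_0$, depending only on $\omega$ and $\gamma$, such that for all $\kappa\ge\kappa_0$, $\ell\ge0$ and $k\ge0$ the Relaxed $\ell$-MGD method satisfies
\[
f(x_k)-f^*\le(C\kappa^{2\ell})^{\gamma/\kappa}\rho^{2k}(f(x_0)-f^*).
\]
\end{proposition}

\begin{proof}
Every step satisfies $\omega\le\alpha\le\omega\alpha^{(0)}(g)$. For nonincreasing $\chi\ge0$, \eqref{cheb} therefore gives $\alpha\av{\lambda\chi}\le\omega\av{\chi}$, and so
\begin{equation}\label{descent}
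\av{\chi/\lambda}'=\av{\chi/\lambda}-2\alpha\av{\chi}+\alpha^2\av{\lambda\chi}\le\av{\chi/\lambda}-(2-\omega)\alpha\av{\chi}.
\end{equation}
Choose $\beta\ge2$ such that
\begin{equation}\label{beta}
\tfrac12(2-\omega)\alpha-2\gamma\ln\alpha\ge5\qquad\text{for all }\alpha\ge\beta .
\end{equation}
Put $\tau:=\gamma\eps$. Take $\kappa$ large enough that $\tau\le\frac12$, $\rho^2\ge e^{-5\eps}$, $\beta<\kappa\min\{1,\omega\}$, and Lemma~\ref{lem:high} in Appendix~\ref{app} applies. With the number $\sigma$ from that lemma, and $\chi:=\max\{1-\beta\lambda,0\}$, define
\[
G:=\av{\chi/\lambda},\qquad H:=\frac{\av{(\lambda+\sigma)\lambda^{2\ell}}}{1+\sigma},\qquad V:=\Big(\frac G{1-\tau}\Big)^{1-\tau}\Big(\frac H\tau\Big)^\tau .
\]
Since $F-G=\av{\min\{\beta,1/\lambda\}}$,
\begin{equation}\label{FG}
H\le\av1\le F-G\le\beta\av1 .
\end{equation}
It remains to verify the conditions of Lemma~\ref{lem:last}.

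\medskip\noindent\emph{Condition (i).} By AM--GM and \eqref{FG}, $V\le G+H\le F$.

\medskip\noindent\emph{Condition (ii).} If $\alpha\le\beta$, then $0\le z\le p$ wherever $\chi>0$, so $G'\le p^2G$. Lemma~\ref{lem:high} gives $(H')^\tau\le\rho^2p^{-2(1-\tau)}H^\tau$, and hence $V'\le\rho^2V$.

If $\alpha>\beta$, then $|z|\le\alpha$, so $H'\le\alpha^2H$. Also $G'\le e^{-(2-\omega)\alpha\eps}G$, by \eqref{descent} and $\av\chi\ge\eps G$. Now \eqref{beta} and $\tau\le\frac12$ give $V'\le e^{-5\eps}V\le\rho^2V$.

\medskip\noindent\emph{Condition (iii).} Applying \eqref{descent} to the constant function $1$ gives $F'\le F-\omega(2-\omega)\av1$. At a slow step it follows that $\omega(2-\omega)\av1<(1-\rho^2)F\le4\eps F$. By \eqref{FG},
\[
G\ge(1-C_1\eps)F,\qquad C_1:=\frac{4\beta}{\omega(2-\omega)} .
\]
Also $H\ge\frac{\sigma}{1+\sigma}\eps^{2\ell+1}F$. For $\kappa\ge2C_1$ these bounds yield
\[
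V\ge e^{-2C_1\eps}\Big(\frac{\sigma\,\eps^{2\ell}}{\gamma(1+\sigma)}\Big)^\tau F .
\]
Finally, $F'\le F\le e^{5\eps}\rho^2F$. So (iii) holds with $S=(C\kappa^{2\ell})^\tau$ whenever $C\ge\gamma(1+1/\sigma)e^{(5+2C_1)/\gamma}$. Since $\sigma$ has a positive limit as $\kappa\to\infty$, such a $C$ can be chosen independently of $\kappa$.
\end{proof}

By \eqref{logrho}, Proposition~\ref{prop:upper} gives $D(\kappa,\ell,\omega)\le\frac\ell2\gamma\ln\kappa+\frac\gamma4\ln C$ for $\kappa\ge\kappa_0$. Letting $\kappa\to\infty$ and then $\gamma\downarrow\gamma(\omega)$ proves the upper bound in Theorem~\ref{thm:delay}.

\subsection{The lower bound}

Each entry of the maximum defining $\gamma(\omega)$ has its own worst case.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:delay}]
Assume $\ell>0$, since otherwise there is nothing to prove. Both constructions below use a diagonal matrix with last entry $\eps$, and a gradient $g_0$ with last entry $1$ and $F_0=\kappa+O(1)$. They provide constants $\bar\alpha<2$, $\bar\Lambda>1$ and $h_*>0$, independent of $\kappa$, such that for large $\kappa$,
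\begin{equation}\label{short}
\alpha_j\le\bar\alpha\qquad\text{for all }j<k:=\Big\lfloor\frac{\ln(h_*\kappa^{2\ell})}{\ln\bar\Lambda}\Big\rfloor .
\end{equation}
The last component alone then gives $F_k\ge\kappa(1-\bar\alpha\eps)^{2k}$. Hence
\[
D\ln\rho^{-2}\ge\ln\frac{F_k}{\rho^{2k}F_0}\ge2k\big((2-\bar\alpha)\eps-O(\eps^2)\big)-O(\eps),
\]
and by \eqref{logrho},
\begin{equation}\label{liminf}
\liminf_{\kappa\to\infty}\frac{D(\kappa,\ell,\omega)}{\ln\kappa}\ge\frac{\ell(2-\bar\alpha)}{\ln\bar\Lambda}.
\end{equation}

\medskip\noindent\emph{Three dimensions.} Let $a\in(0,1)$ be small enough that $\omega<2/(1+a)<\omega/a$. Choose
\begin{equation}\label{choices}
\frac2{1+a}<\bar\alpha<2,\qquad\bar\Lambda>\Lambda:=\Big(\frac{1+a}{1-a}\Big)^2 .
\end{equation}
For $A=\diag(1,a,\eps)$, Lemma~\ref{lem:shadow} supplies $h_*$ and a gradient $g_0$ with the required properties. Letting $\bar\alpha\downarrow2/(1+a)$ and $\bar\Lambda\downarrow\Lambda$ in \eqref{liminf} gives the lower bound
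\[
\frac{\ell a}{(1+a)\ln\frac{1+a}{1-a}},
\]
which tends to $\ell/2$ as $a\downarrow0$.

\medskip\noindent\emph{Two dimensions, for $\omega<1$.} Let $A=\diag(1,\eps)$ and $g_0=(1,1)^T$. Let $h$ be the squared ratio of the second entry of $y$ to the first. Then $h_0=\eps^{2\ell}$, and
\[
\alpha=\omega\,\frac{1+h}{1+\eps h},\qquad h'=h\Big(\frac{1-\alpha\eps}{1-\alpha}\Big)^2 .
\]
Choose $\bar\alpha\in(\omega,1)$, and put $h_*=\bar\alpha/\omega-1$ and $\bar\Lambda=(1-\bar\alpha)^{-2}$. While $h\le h_*$, one has $\alpha\le\bar\alpha$ and $h'\le\bar\Lambda h$. So \eqref{short} holds. Letting $\bar\alpha\downarrow\omega$ in \eqref{liminf} gives the lower bound $\frac\ell2(2-\omega)/\ln\frac1{1-\omega}$.
\end{proof}

The counterexample of Section~\ref{sec:counter} now extends to any number of steps.

\begin{corollary}\label{cor:msteps}
Let $\ell>0$, $\omega\in(0,2)$ and $m\ge1$. For every sufficiently large $\kappa$, there are a problem with condition number $\kappa$ and an initial point for which the Relaxed $\ell$-MGD method has $f(x_m)-f^*>\rho^{2m}(f(x_0)-f^*)$.
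\end{corollary}

\begin{proof}
Suppose that $F_m\le\rho^{2m}F_0$ for all such problems and initial points. The method has no memory and $F$ is nonincreasing, so $F_k\le\rho^{2m\lfloor k/m\rfloor}F_0$ for all $k$. Thus $D(\kappa,\ell,\omega)\le m$, which contradicts Theorem~\ref{thm:delay} when $\kappa$ is large.
\end{proof}

\section{Conclusion}

Replacing the exact line search by the $\ell$-MGD step costs at most $\frac\ell2\ln\kappa$ iterations against the Kantorovich bound, whatever the dimension and the tolerance. This is attained to leading order, and it is smaller by a factor of about $\kappa$ than the previous estimate. Switching between members of the family does not increase the bound. Fixed relaxation leaves the leading term unchanged precisely when $\omega\ge\omega_*$. These results are consistent with the weak dependence on $\ell$ observed in \cite{MMT}. They concern the worst case only, and do not explain the speed-up that under-relaxation gives from typical initial points.

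\paragraph{Future work.} Theorem~\ref{thm:delay} identifies only the leading term of the delay. It is not known whether $D(\kappa,\ell,\omega)-\frac\ell2\gamma(\omega)\ln\kappa$ remains bounded as $\kappa\to\infty$.

\appendix

\section{Technical Lemmas for Section~\ref{sec:relax}}\label{app}

\begin{lemma}\label{lem:high}
Let $\omega\in(0,2)$, $\gamma(\omega)<\gamma<2/\omega$ and $\tau=\gamma\eps$. For all $\kappa$ beyond a threshold depending only on $\omega$ and $\gamma$, there is a number $\sigma=\sigma(\kappa,\omega,\gamma)>0$, with a finite positive limit as $\kappa\to\infty$, for which the following holds. For every $\ell\ge0$ and every Relaxed $\ell$-MGD step with $\alpha<\kappa\min\{1,\omega\}$, the quantity $H=\av{(\lambda+\sigma)\lambda^{2\ell}}/(1+\sigma)$ satisfies
\[
H'\le\Psi(\alpha)H,\qquad\Psi(\alpha):=\rho^{2/\tau}(1-\alpha\eps)^{-2(1-\tau)/\tau}.
\]
\end{lemma}

\begin{proof}
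Put $\delta=1-\omega$, and define $\sigma$ by
\begin{equation}\label{sigma}
\frac{\sigma+\eps}{\sigma+1}=\frac{\rho-\delta}{\rho+\delta}\big(\gamma(1+\eps)-1\big).
\end{equation}
The right side tends to $\omega(\gamma-1)/(2-\omega)$, which lies in $(0,1)$ because $1<\gamma<2/\omega$. So $\sigma$ has a finite positive limit. Also $\Psi(\omega)\to e^{-2(2-\omega)/\gamma}$, which exceeds $\delta^2$ because $\gamma>\gamma(\omega)$. Take $\kappa$ large enough that
\[
\sigma>0,\qquad\tau<1,\qquad\Psi(\omega)>\delta^2,\qquad\omega<\alpha_*<\kappa\min\{1,\omega\}.
\]
A dot denotes differentiation with respect to $\alpha$. The proof uses the affine functions
\[
d_-=\alpha-\omega,\qquad d_+=\omega-\alpha\eps,\qquad w=\omega+\alpha\sigma,\qquad B=\alpha(1+\sigma)-2\delta .
\]

\medskip\noindent\emph{Step 1: a bound depending only on $\alpha$.} Let $\E\phi=\av{\phi\lambda^{2\ell}}/\av{\lambda^{2\ell}}$ and $\xi=\omega-\alpha\lambda$. Then $\xi\in[-d_-,d_+]$, and the step size rule says that $\E\xi=0$. If $d_-=0$, then $\xi=0$ almost surely and $H'=\delta^2H\le\Psi(\omega)H$. So assume $d_->0$, and write $\E\xi^2=d_-s$.

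The inequality $\E[(\xi+d_-)(d_+-\xi)]\ge0$ gives $0\le s\le d_+$, which is the variance bound of \cite{BD}. The inequality $\E[(\xi+d_-)(\xi-s)^2]\ge0$ gives $-\E\xi^3\le d_-s(d_--s)$. Since $z=\delta+\xi$ and $\alpha(\lambda+\sigma)=w-\xi$,
\begin{equation}\label{ratio}
\frac{H'}H=\delta^2+\frac{(w-2\delta)\E\xi^2-\E\xi^3}{w}\le\delta^2+d_-\zeta(\alpha),\qquad\zeta(\alpha):=\max_{0\le s\le d_+}\frac{s(B-s)}{w}.
\end{equation}
If $B\le0$, then $\zeta=0$, and the claim follows because $\Psi$ is increasing. It remains to show that
\[
\zeta(\alpha)\le\psi(\alpha):=\frac{\Psi(\alpha)-\delta^2}{\alpha-\omega}
\]
on the interval $I=\{\alpha:\omega<\alpha<\kappa\min\{1,\omega\},\ B>0\}$.

\medskip\noindent\emph{Step 2: $\zeta$ is log-concave on $I$.} One has
\[
\zeta=\frac B4\cdot\frac Bw\quad\text{if }B\le2d_+,\qquad\qquad\zeta=d_+\cdot\frac{B-d_+}{w}\quad\text{if }B\ge2d_+ .
\]
The two expressions differ by $(B-2d_+)^2/(4w)$, so $\zeta$ is continuously differentiable, and it suffices to treat each piece. For $Y=B$ and $Y=B-d_+$, the quantity $\dot Yw-Y\dot w$ equals $\omega+\sigma(2-\omega)$ and $\omega(1+\eps)+2\sigma$, respectively. Both are positive, so $\dot Y/Y>\dot w/w>0$ on the relevant piece. The second derivative of $\ln(Y/w)$ is therefore $(\dot w/w)^2-(\dot Y/Y)^2<0$. The remaining factors $B/4$ and $d_+$ are positive and affine, hence log-concave.

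\medskip\noindent\emph{Step 3: $\psi$ is log-convex on $I$.} Write
\[
\psi(\alpha)=\frac{\Psi(\omega)-\delta^2}{\alpha-\omega}+\int_0^1\dot\Psi\big(\omega+r(\alpha-\omega)\big)\,dr .
\]
The first term and each integrand are positive multiples of negative powers of positive affine functions of $\alpha$. They are therefore log-convex, and log-convexity is preserved by sums and integrals.

\medskip\noindent\emph{Step 4: tangency at $\alpha_*$.} At $\alpha_*$ one has $B-2d_+=\alpha_*(\sigma+\eps)>0$. So $\alpha_*\in I$, and near $\alpha_*$ the maximum in \eqref{ratio} is at $s=d_+$. For the mean zero distribution of $\xi$ on $\{-d_-,d_+\}$, both moment inequalities in Step~1 are equalities. Computing $H'/H$ directly for that distribution shows that, near $\alpha_*$,
\[
\delta^2+d_-\zeta=\pi q^2+(1-\pi)p^2,\qquad\pi:=\frac{d_+(1+\sigma)}{d_+(1+\sigma)+d_-(\eps+\sigma)} .
\]
At $\alpha_*$ one has $p=q=\rho$ and $d_\pm=\rho\mp\delta$, so \eqref{sigma} gives $\pi=1/(\gamma(1+\eps))$. The function $\delta^2+d_-\zeta$ therefore has value $\rho^2$ at $\alpha_*$, and derivative
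\[
2\rho\big(\pi-(1-\pi)\eps\big)=2\rho(1/\gamma-\eps).
\]
These equal $\Psi(\alpha_*)$ and $\dot\Psi(\alpha_*)$. Hence the convex function $\ln\psi-\ln\zeta$ vanishes at $\alpha_*$ together with its derivative, and so it is nonnegative on $I$.
\end{proof}

\begin{lemma}\label{lem:shadow}
Let $\ell>0$, let $a\in(0,1)$ satisfy $\omega<2/(1+a)<\omega/a$, and let $\bar\alpha$ and $\bar\Lambda$ satisfy \eqref{choices}. There are $h_*>0$ and a compact interval $J\subset(0,\infty)$ with the following property. For every sufficiently large $\kappa$ there is $t_0\in J$ such that the Relaxed $\ell$-MGD method, with $A=\diag(1,a,\eps)$ and $g_0=(\sqrt{t_0},a^{-\ell},1)^T$, satisfies \eqref{short}.
\end{lemma}

\begin{proof}
Let the squared entries of $y$ be proportional to $(t,1,h)$. Initially $t=t_0$ and $h=h_0=\eps^{2\ell}$. One step is described by
\[
\alpha=\omega\,\frac{t+1+h}{t+a+\eps h},\qquad t'=T(t,h):=t\Big(\frac{1-\alpha}{1-\alpha a}\Big)^2,\qquad h'=h\Big(\frac{1-\alpha\eps}{1-\alpha a}\Big)^2 .
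\]
When $h=0$, neither $\alpha$ nor $T$ depends on $\eps$. By the assumption on $a$, there is $t_*>0$ such that $\alpha=2/(1+a)$ at $(t_*,0)$. At this point $T(t_*,0)=t_*$, and the factor multiplying $h$ tends to $\Lambda$ as $\eps\to0$.

Fix $1<\mu<\Lambda_0<\Lambda$. By smoothness there are $r\in(0,t_*)$ and $h_*,N>0$ such that, with $J=[t_*-r,t_*+r]$,
\begin{equation}\label{box}
\alpha\le\bar\alpha,\qquad\Lambda_0h\le h'\le\bar\Lambda h,\qquad|T(t,h)-T(t,0)|\le Nh
\end{equation}
on $J\times[0,h_*]$, for all small $\eps$. These bounds persist when $r$ and $h_*$ are decreased, and the reductions made below do not depend on $\eps$. The number $k$ in \eqref{short} satisfies $\bar\Lambda^kh_0\le h_*$. So it suffices to find $t_0$ with $t_0,\dots,t_k\in J$, because $h_j\le h_*$ then follows inductively from \eqref{box}.

\medskip\noindent\emph{Case $|\partial_tT(t_*,0)|\le1$.} Decrease $r$ so that $|T(t,0)-t_*|\le\mu|t-t_*|$ on $J$. Then decrease $h_*$ so that $Nh_*\le(\Lambda_0-\mu)r$. Take $t_0=t_*$. Induction using \eqref{box} gives
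\[
|t_j-t_*|\le\frac{Nh_j}{\Lambda_0-\mu}\le r\qquad\text{for }j\le k .
\]

\medskip\noindent\emph{Case $|\partial_tT(t_*,0)|>1$.} Decrease $r$ so that $T(t_*-r,0)$ and $T(t_*+r,0)$ lie outside $J$, on opposite sides. Then decrease $h_*$ so that $T(t_*-r,h)$ and $T(t_*+r,h)$ stay on those sides for all $h\in[0,h_*]$.

Regard each $t_j$ as a function of $t_0$. There are closed intervals $J=J_0\supseteq J_1\supseteq\dots\supseteq J_k$ such that $t_j$ maps $J_j$ continuously onto $J$, and maps its two endpoints to the two endpoints of $J$. Indeed, suppose $J_0,\dots,J_j$ have been found, with $j<k$. On $J_j$ one has $h_j\le h_*$, so $t_{j+1}$ is continuous there and its values at the two endpoints lie on opposite sides of $J$. The intermediate value theorem then provides $J_{j+1}$. Any $t_0\in J_k$ has the required property.
\end{proof}

\end{document}
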